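# Outer Loop Link Adaptation over channels with memory: correlated ACK/NACKs cost a factor of three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outer Loop Link Adaptation (OLLA) uses ACK/NACK feedback to find, among $K$ ordered rate offsets, one whose Block Error Rate (BLER) is within $\epsilon$ of a target $\alpha$. Sharp guarantees for this noisy binary search assume independent feedback, which a fading channel does not provide. We determine the sample complexity on channels with memory $\tau$. For failure probability $\delta$ it is $\Theta\big((\ln K+\tau\ln(1/\delta))/\epsilon^2\big)$, so the cost of the memory is paid once and does not multiply the cost of the search. We also find the leading constant. For large $K$ and small $\epsilon$, independent feedback is known to require $2\alpha(1-\alpha)\epsilon^{-2}\ln K$ slots. We prove that memory raises this to $6\alpha(1-\alpha)\epsilon^{-2}\ln K$ in the worst case, however large the fixed value of $\tau$. The constant is attained by a Thompson-type algorithm, which draws each offset from its current belief instead of using the median.

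## I. Introduction

A base-station (BS) corrects the rate reported by a user by adding an offset. Larger offsets carry more data and fail more often. Saishankar and Kalyani [1] treated the offsets as the ordered arms of a Multi-Armed Bandit (MAB) with a known target. They obtained a Probably Approximately Correct (PAC) offset by binary search, followed by switching between two neighbouring offsets.

Their theorem models the ACK count as binomial, although their simulated users move through fading channels at 30 km/h. On such channels errors come in clusters, and measuring the BLER of even one offset requires averaging over many fades. We ask whether the search must pay for this averaging at each of its $\log_2K$ levels.

The work in [2] solves the problem for independent feedback with $\Theta(\epsilon^{-2}\ln K)$ samples. The work in [3] obtains the leading constant $2\alpha(1-\alpha)$ for small $\epsilon$ by querying near the posterior median, as in Horstein's scheme [4]. On a channel with memory $\tau$, repeating each comparison or keeping one slot per fade gives guarantees of order at least $\tau\epsilon^{-2}\ln K$.

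The work in [5], following [6], estimates the empirical distribution of an arbitrary sequence from $O(\epsilon^{-3}\ln K)$ threshold queries. Here it gives $O(\epsilon^{-3}\ln K+\tau\epsilon^{-2})$ slots, which avoids the product with $\tau$ but loses a factor $1/\epsilon$. The work in [7] treats search with correlated errors under a different condition, a bound on the probabilities of error prefixes. The work in [8] finds a related effect in zeroth-order optimization, where a mixing time below the dimension does not affect the rate.

Our contributions are the following.

- We show that $\Theta\big((\ln K+\tau\ln(1/\delta))/\epsilon^2\big)$ slots are necessary and sufficient (Theorems 1 and 3). The algorithm is not told $\tau$, and its guarantee also covers long-range dependence.
- We show that, to leading order in $K$ and for small $\epsilon$, memory costs at most a factor of three (Theorem 2). The algorithm is a form of Thompson sampling that reaches a prescribed BLER, a variant which [1] left to future work.
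- We prove a strong converse showing that the factor of three cannot be improved (Theorem 4).

Theorems 2 and 4 are the main results. They rest on a belief update that keeps the rank of the target uniformly distributed under every pattern of error bursts, and on an information bound for nested questions.

Several ingredients are borrowed. Our measurement routine is a localized form of the algorithm of [5]. Tracking the rank of the target comes from posterior matching [9]. Randomly chosen posterior quantiles were used as queries, with independent noise, in [10]. Screening a short list of visited points follows [3], [11].

### A. Brief Outline

Section II gives the model and Section III the measurement routine. Section IV gives the order-optimal algorithm and Section V the Thompson-type algorithm. Section VI proves the lower bounds.

## II. System Model

The offsets are $1,\dots,K$, with $K\ge3$. We add virtual offsets $0$ and $K+1$, whose outcomes are known to be ACK and NACK respectively.

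In slot $t$, let $Z_t\in\{1,\dots,K+1\}$ be the smallest offset that would fail. The BS uses an offset $l_t$ and observes the NACK indicator $Y_t=\mathbf 1\{l_t\ge Z_t\}$. The variables $Z_t$ have a common marginal law and are independent of the private randomness of the BS. They may depend on one another arbitrarily. The BLER of offset $l$ is $\alpha_l=P(Z_t\le l)$.

Switching between neighbours is described by a *fractional offset* $x\in[0,K+1]$. It means using $\lfloor x+V_t\rfloor$, where the $V_t$ are independent and uniform on $[0,1)$. With $X_t=Z_t-V_t$, the feedback is
$$Y_t=\mathbf 1\{X_t\le x\}.$$
The BLER $F(x)=P(X_t\le x)$ is the linear interpolation of the $\alpha_l$, so it is nondecreasing and 1-Lipschitz. Our algorithms do not look at $V_t$.

The goal is to output $\hat x$ with
$$P\big(|F(\hat x)-\alpha|\le\epsilon\big)\ge1-\delta .$$
If this accuracy is attainable within $[1,K]$, clipping $\hat x$ to $[1,K]$ preserves it. We write $\sigma^2=\alpha(1-\alpha)$.

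For a window $W$ of $n$ consecutive slots, define
$$F_W(x)=\frac1n\sum_{t\in W}\mathbf 1\{X_t\le x\},\qquad \rho(n,r)=\sup_{x,\;|W|=n}P\big(|F_W(x)-F(x)|>r\big).$$
Thus $\rho$ describes the difficulty of measuring a single fixed offset. We say that the channel has *memory at most $\tau$*, where $\tau\ge1$, if
$$\rho(n,r)\le2\exp(-2nr^2/\tau)\quad\text{for all }n,r. \tag{1}$$
By Hoeffding's inequality, (1) holds for independent blocks of at most $\tau$ slots. By [12], it holds with $\tau=(1+\lambda)/(1-\lambda)$ for a stationary hidden Markov channel with absolute spectral gap $1-\lambda$.

Let $T^*(K,\epsilon,\delta,\tau)$ be the smallest number of slots in which one algorithm achieves the goal on every channel of memory at most $\tau$.

## III. Measuring Many Offsets in One Window

We first pass from one offset to a range of offsets.

**Lemma 1.** *Let $0\le v_0<v_1\le1$ and $|W|=n$. Except with probability $(\lceil(v_1-v_0)/r\rceil+1)\rho(n,r)$, we have $|F_W(x)-F(x)|\le2r$ for all $x$ with $F(x)\in[v_0,v_1]$.*

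*Proof.* Almost surely $F_W$ is constant on each of the finitely many maximal intervals where $F$ is constant. So $F_W(x)$ is a nondecreasing function of $F(x)$. Choose fixed offsets whose $F$-values run from $v_0$ to $v_1$ in steps of at most $r$. Apply the union bound to these offsets, and monotonicity between them. ∎

The next routine adapts [5]. What we need from it is that its bias is proportional to the mass of the range being measured.

> **Algorithm 1: Measurement routine**
>
> The inputs are a window $W$ of $n$ slots, a finite set $\mathcal G$ of fractional offsets with extremes $a<b$, and an integer $k$. Start with uniform weights $w$ on $\mathcal G$. In each slot:
> 1. Let $Q_t$ consist of $a$, $b$ and the $i/k$-quantiles of $w_t$ for $0<i<k$. For $g\in\mathcal G$, let $g^-\le g\le g^+$ be the nearest members of $Q_t$.
> 2. Use $x_t$ drawn uniformly from $Q_t$. Put $\hat Y_t(x)=|Q_t|\,Y_t\mathbf 1\{x=x_t\}$.
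> 3. Put $\hat d_t(g)=\hat Y_t(g^+)-\hat Y_t(g^-)$ and $w_{t+1}(g)\propto w_t(g)e^{\eta\hat d_t(g)}$, where $\eta=k^{-1}\sqrt{\ln|\mathcal G|/(2n)}$.
>
> Return $\hat F(g)=n^{-1}\sum_t\hat Y_t(g^-)$.

**Lemma 2.** *Given the whole sequence $(X_t)$ and the history before $W$, with probability at least $1-\delta'$,*
$$\max_{g\in\mathcal G}|\hat F(g)-F_W(g)|\le\frac{F_W(b)-F_W(a)}{k}+12k\sqrt{\frac{\ln(4|\mathcal G|/\delta')}{n}} .$$

*Proof.* The conditional means of $\hat Y_t(g^-)$ and $\hat d_t(g)$ are $\mathbf 1\{X_t\le g^-\}$ and $d_t(g)=\mathbf 1\{g^-<X_t\le g^+\}$. Also,
$$0\le\mathbf 1\{X_t\le g\}-\mathbf 1\{X_t\le g^-\}\le d_t(g).$$
The points with $d_t(g)=1$ lie strictly between two consecutive members of $Q_t$. Hence $\langle w_t,d_t\rangle\le k^{-1}\mathbf 1\{a<X_t\le b\}$.

All estimates lie in $[-2k,2k]$. Put $\Delta=4k\sqrt{(n/2)\ln(4|\mathcal G|/\delta')}$. The exponential weights bound [13, Theorem 2.2] gives
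$$\sum_t\hat d_t(g)\le\sum_t\langle w_t,\hat d_t\rangle+\Delta\quad\text{for all }g.$$
Apply the Azuma–Hoeffding inequality to $\sum_t\hat Y_t(g^-)$ in both directions, and to $\sum_t\hat d_t(g)$ and $\sum_t\langle w_t,\hat d_t\rangle$ in one direction. These are at most $4|\mathcal G|$ events. With probability at least $1-\delta'$, for every $g$,
$$n|\hat F(g)-F_W(g)|\le\Delta+\sum_td_t(g)\le4\Delta+\sum_t\langle w_t,d_t\rangle .$$
The claim follows. ∎

## IV. Proposed PAC Solution with Additive Sample Complexity

Binary search halves the number of candidate offsets at each stage. Our algorithm halves the range of candidate BLER values. A constant $k$ then suffices in Lemma 2, and the cost is dominated by the last stage.

> **Algorithm 2: Nested brackets**
>
> The input is a budget $T$. Set $[a,b]=[0,K+1]$ and $J=\lceil\log_2(1/\epsilon)\rceil$. For $j=J,\dots,1$, with $\epsilon_j=2^j\epsilon$:
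> 1. Cut $[a,b]$ at the integers and divide each piece into 64 equal parts. Let $\mathcal G$ be the set of all endpoints.
> 2. Run Algorithm 1 with $k=64$ for $n_j=\lfloor2^{-j}T\rfloor$ slots.
> 3. Move $a$ to the largest $g$ with $\hat F(g)\le\alpha-\epsilon_j/8$, if there is one. Move $b$ to the smallest $g$ with $\hat F(g)\ge\alpha+\epsilon_j/8$, if there is one. Stop if $a\ge b$.
>
> Output $a$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\epsilon,\delta\le1/4$ and $T\ge C\epsilon^{-2}\ln(K/\delta)$. On every channel, Algorithm 2 fails with probability at most*
$$\frac\delta2+129\sum_{j=1}^J\rho(n_j,\epsilon_j/64). \tag{2}$$
*In particular, $T^*(K,\epsilon,\delta,\tau)=O\big(\epsilon^{-2}(\ln K+\tau\ln(1/\delta))\big)$.*

*Proof.* We maintain, before stage $j$, the invariant
$$\alpha-\epsilon_j\le F(a)\le\alpha\le F(b)\le\alpha+\epsilon_j .$$
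It holds initially because $\epsilon_J\ge1$.

Let $W$ be the window of stage $j$. Apply Lemma 1 to the fixed range $[\alpha-\epsilon_j,\alpha+\epsilon_j]\cap[0,1]$. Except with probability $129\rho(n_j,\epsilon_j/64)$, we have $|F_W-F|\le\epsilon_j/32$ on $[a,b]$. The first term in Lemma 2 is then less than $\epsilon_j/30$.

We have $|\mathcal G|\le64(K+1)+1$ and $n_j\epsilon_j^2\ge2^{j-1}T\epsilon^2$. For large $C$, the second term in Lemma 2, with $\delta'=2^{-j-1}\delta$, is therefore at most $\epsilon_j/32$. Outside these failure events,
$$|\hat F-F|<\epsilon_j/8\quad\text{on }\mathcal G .$$

The new left endpoint $a'$ thus satisfies $F(a')\le\alpha$. If $a'=b$, then $F(a')=\alpha$. Otherwise the next grid point $g$ has $\hat F(g)>\alpha-\epsilon_j/8$, and so $F(g)>\alpha-\epsilon_j/4$. Since $F$ is linear on each piece, it changes by at most $\epsilon_j/32$ between neighbouring grid points. Hence $F(a')\ge\alpha-\epsilon_j/2$.

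The right endpoint is symmetric, so the invariant passes to $j-1$. If the algorithm stops early, the invariant forces $F(a)=\alpha$. Otherwise it ends with $\epsilon_0=\epsilon$. A union bound gives (2).

Under (1), the second term of (2) is at most $258\sum_j\exp\big(-2^jT\epsilon^2/(4096\tau)\big)$. This is at most $\delta/2$ once $T$ is a large enough multiple of $\tau\epsilon^{-2}\ln(1/\delta)$. ∎

The bound (2) needs no mixing assumption. Suppose only that $\operatorname{Var}F_W(x)\le(\tau/|W|)^\xi$ for all $x$ and $W$, with a fixed $\xi\in(0,1]$. Chebyshev's inequality makes the sum in (2) geometric, and
$$T=O\big(\epsilon^{-2}\ln(K/\delta)+\tau(\delta\epsilon^2)^{-1/\xi}\big)$$
slots suffice. The second term is what the same inequality requires for measuring one offset.

## V. Thompson Sampling Approach and the Sharp Constant

In this section, $C$ and the constants in $O(\cdot)$ depend only on $\alpha$, and $C$ may change from line to line.

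A fade changes the outcomes of all offsets together. An update rule ignores this common change if, averaged over the random query, it favours no location of the target. Let $q$ and $u$ be the ranks of the query and the target under the current belief. The score that has this property for uniform $q$ is the sawtooth
$$\psi(q,u)=\mathbf 1\{q>u\}-q+u-\tfrac12 .$$
For fixed $q$ and uniform $u$, it is uniform on $[-\frac12,\frac12]$. For independent uniform $q$ and $u$,
$$E\psi=0,\qquad E\psi^2=\tfrac1{12},\qquad E[\mathbf 1\{q>u\}\psi]=\tfrac1{12}. \tag{3}$$

### A. An update that preserves uniform ranks

For $q\in[0,1]$ and small $h$, put $D(v)=1+h(1-v)$ and
$$H_{q,h}(v)=q+D(v)\big(v-qD(v)\big)\times\begin{cases}1,&v\ge qD(v),\\(1+h)^{-2},&v<qD(v).\end{cases}$$

**Lemma 3.** *For sufficiently small $|h|$, the map $H_{q,h}$ is an increasing bijection of $[0,1]$. Its inverse $G=G_{q,h}$ is smooth on either side of $q$, where uniformly*
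$$G'(u)=1+2h\psi(q,u)+O(h^2),\qquad(\ln G')'(u)=O(|h|). \tag{4}$$
*Let $u$ and $q$ be independent and uniform. Let $h$ take one small constant value on $\{u>q\}$ and another, possibly the same, on $\{u<q\}$. Then $G_{q,h}(u)$ is exactly uniform. Moreover, for small $\kappa>0$,*
$$E\ln G'_{q,h}(u)=\begin{cases}-h^2/6+O(|h|^3),&h\text{ constant},\\ \kappa/6+O(\kappa^2),&h=\kappa(\mathbf 1\{q>u\}-\alpha).\end{cases} \tag{5}$$

*Proof.* The function $v-qD(v)$ is increasing, so there is one branch point. There $H$ is continuous and equals $q$. Substitution gives $H(0)=0$ and $H(1)=1$.

On the first branch $H'(v)=1+h(1-2v+2q)+O(h^2)$, and on the second $H'(v)=1+h(-1-2v+2q)+O(h^2)$. On both, $H''=O(|h|)$. The branches correspond to $u\ge q$ and $u<q$, and $G(u)=u+O(|h|)$. This proves monotonicity and (4).

Fix $v$ and write $D=D(v)$. For every constant $h$,
$$P(G(u)\le v,\,u>q)=\int_0^1(H_{q,h}(v)-q)^+dq=D\int_0^{v/D}(v-qD)\,dq=\frac{v^2}{2},$$
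$$P(G(u)>v,\,u<q)=\frac{D}{(1+h)^2}\int_{v/D}^1(qD-v)\,dq=\frac{(1-v)^2}{2}.$$
The last step uses $D-v=(1+h)(1-v)$. Neither value depends on $h$, so different constants may be used on the two events. In all cases
$$P(G(u)\le v)=\tfrac{v^2}2+\tfrac12-\tfrac{(1-v)^2}2=v .$$

For constant $h$ we have $\int_0^1G'=1$. Therefore
$$E\ln G'=-\tfrac12E(G'-1)^2+O(|h|^3)=-2h^2E\psi^2+O(|h|^3).$$
In the other case, $E\ln G'=2\kappa E[(\mathbf 1\{q>u\}-\alpha)\psi]+O(\kappa^2)$. Now (3) gives (5). ∎

### B. Final Algorithm

The belief is a continuous, strictly increasing function $\Phi:[0,K+1]\to[0,1]$. The parameters are
$$\kappa=\epsilon/\sigma^2,\qquad \nu=\kappa^2,\qquad \zeta=\kappa^6,\qquad N=\lceil\kappa^{-6}\rceil,\qquad n_0=\lceil\kappa^{-4}\rceil .$$
Let $n$ be the largest multiple of $n_0$ for which $N(n+\lceil\kappa n\rceil)$ fits in the budget $T$.

> **Algorithm 3: Thompson search**
>
> Set $\Phi(x)=x/(K+1)$, $[a,b]=[0,K+1]$ and $\mathcal L=\{0,K+1\}$. Repeat Steps 1 and 2 for $N$ rounds.
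> 1. *Search* for $n$ slots, divided into frames of $n_0$ slots.
>    - At the start of each frame, draw $U$ uniformly from $[0,1]$ and replace $\Phi$ by $\nu\Phi+(1-\nu)U$.
>    - In each slot, draw $q_t$ uniformly from $[0,1]$. Use the $x_t\in[a,b]$ for which $\Phi(x_t)$ is closest to $q_t$.
>    - Add $x_t$ to $\mathcal L$, and replace $\Phi$ by $G_{q_t,\kappa(Y_t-\alpha)}\circ\Phi$.
> 2. *Check* for $\lceil\kappa n\rceil$ slots by running Algorithm 1 on $\mathcal L$ with $k=\lceil4/\zeta\rceil$. Let $a$ be the largest $g\in\mathcal L\setminus\{K+1\}$ with $\hat F(g)<\alpha$, or $0$ if there is none. Let $b$ be its successor in $\mathcal L$.
>
> Output the $g\in\mathcal L$ that minimizes $|\hat F(g)-\alpha|$ in the last check.

**Theorem 2.** *Fix $\alpha\in(0,1)$. For all sufficiently small $\epsilon$ and every $\delta\in(0,1)$, there is $C_1=C_1(\alpha,\epsilon,\delta)$ such that, for all $K$ and $\tau$,*
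$$T^*(K,\epsilon,\delta,\tau)\le\max\left\{(6\sigma^2+C\epsilon)\frac{\ln K}{\epsilon^2},\;C_1\tau\right\}.$$
*The bound is achieved by Algorithm 3, run with accuracy parameter $\epsilon-\epsilon^2$.*

*Proof.* We analyse the algorithm with parameter $\epsilon$ and adjust the parameter at the end. Let $S=Nn$ be the number of search slots. Throughout, $n/\tau$ is assumed to exceed a large constant depending on $\alpha,\epsilon,\delta$. This is the origin of $C_1$.

Let $\mathcal E$ be the event that $\sup_x|F_W(x)-F(x)|\le\zeta/2$ in all $2N$ search and check windows, and that every check has $|\hat F-F_W|\le\zeta/2$ on $\mathcal L$. Since $|\mathcal L|\le Nn+2$, Lemmas 1 and 2 and (1) give $P(\mathcal E^c)\le\delta/2$.

Define the band $\mathcal B=\{x:|F(x)-\alpha|\le\epsilon\}$. Let $\mathcal M$ be the event that the final list misses $\mathcal B$. On $\mathcal E\setminus\mathcal M$, the output has BLER within $\epsilon+2\zeta$ of $\alpha$. It remains to show that $P(\mathcal E\cap\mathcal M)\le\delta/2$.

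Fix $\theta$ with $F(\theta)=\alpha$. Since $F$ is 1-Lipschitz, $[\theta-\epsilon,\theta+\epsilon]\subseteq\mathcal B$. On $\mathcal E\cap\mathcal M$, each check puts every list point on the correct side of $\mathcal B$. The brackets are then nested, and each satisfies
$$F(a)<\alpha-\epsilon,\qquad F(b)>\alpha+\epsilon. \tag{6}$$
From now on we condition on the whole sequence $(X_t)$.

*Step 1: The gain under ideal feedback.* Call a search slot a *stuck NACK* if $X_t\le a$, a *stuck ACK* if $X_t>b$, and *informative* otherwise.

In each frame, define a shadow sequence $u_t^\circ$. It starts at $\Phi(\theta)$, just after the random shift. It evolves by
$$u^\circ_{t+1}=G_{q_t,\kappa(Y_t^\circ-\alpha)}(u_t^\circ),$$
where $Y_t^\circ$ equals $1$, $0$ or $\mathbf 1\{q_t>u_t^\circ\}$ according to the type of the slot. Let $\Gamma$ be the sum of $\ln G'(u_t^\circ)$ over the frame. This is defined on every sample path, and $|\Gamma|\le C\kappa n_0$ by (4).

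Given the history before the frame, the types of all its slots are fixed. The starting value is uniform on a subinterval of $[0,1]$ of length $1-\nu$, so its law is at total variation distance $\nu$ from uniform.

If the starting value were exactly uniform, Lemma 3 would keep $u_t^\circ$ uniform, whatever the order of the types. By (5), slot $t$ would then have an expected gain $\gamma_t$ equal, for the three types, to
$$-\frac{\kappa^2(1-\alpha)^2}{6}+O(\kappa^3),\qquad-\frac{\kappa^2\alpha^2}{6}+O(\kappa^3),\qquad\frac\kappa6+O(\kappa^2).$$
Hence the conditional mean of $\Gamma$ is at least the sum of the $\gamma_t$ over the frame, less $C\kappa^3n_0$. Apply Azuma's inequality over the $S/n_0$ frames. Except with probability $\delta/4$,
$$\sum_{\text{frames}}\Gamma\ge\sum_t\gamma_t-C\kappa^3S. \tag{7}$$

On $\mathcal E\cap\mathcal M$, (6) shows that in each round the stuck NACKs form a fraction at most $\alpha$. The stuck ACKs form a fraction at most $1-\alpha$, and the informative slots a fraction at least $2\epsilon-\zeta$. Using $\alpha(1-\alpha)^2+(1-\alpha)\alpha^2=\sigma^2$ and $\epsilon=\sigma^2\kappa$, we get
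$$\sum_t\gamma_t\ge S\left(\frac{2\epsilon\kappa}{6}-\frac{\sigma^2\kappa^2}{6}-C\kappa^3\right)=S\left(\frac{\epsilon^2}{6\sigma^2}-C\kappa^3\right). \tag{8}$$

*Step 2: The real feedback is ideal in most frames.* Work on $\mathcal E\cap\mathcal M$. Consider a round with bracket $[a,b]$, and let $[a',b']$ be the bracket computed by its check. Call an informative slot *stray* if $X_t\notin(a',b']$.

A stuck slot returns its ideal feedback because $x_t\in[a,b]$. Now take an informative slot that is not stray. Since $x_t$ belongs to the list, either $x_t\le a'$ or $x_t\ge b'$. Therefore
$$Y_t=\mathbf 1\{x_t>\theta\}=\mathbf 1\{q_t>u_t\},$$
where $u_t=\Phi_t(\theta)$ and $\Phi_t$ is the belief used in slot $t$. By induction, $u_t=u_t^\circ$ and $Y_t=Y_t^\circ$ throughout any frame without a stray slot.

The number of stray slots in the round is at most
$$n\big([F(b)-F(a)]-[F(b')-F(a')]+2\zeta\big).$$
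These bounds telescope over the rounds, to a total of at most $n(1+2N\zeta)\le3\kappa^6S$. Each stray slot affects one frame, whose gain changes by at most $C\kappa n_0$. Writing $G_t$ for the map actually applied in slot $t$, we obtain
$$\sum_t\ln G_t'(u_t)\ge\sum_{\text{frames}}\Gamma-C\kappa^3S. \tag{9}$$

*Step 3: The band cannot be missed for this long.* Let $\omega_t=\Phi_t(\theta+\epsilon)-\Phi_t(\theta-\epsilon)$. Call slot $t$ a *hit* if $q_t\in[\Phi_t(\theta-\epsilon),\Phi_t(\theta+\epsilon)]$.

Given the past, a hit has probability $\omega_t$. So the sum of the $\omega_t$ up to the first hit has expectation at most one. By Markov's inequality, the probability that there is no hit and $\sum_t\omega_t>4/\delta$ is at most $\delta/4$. On $\mathcal E\cap\mathcal M$ there is no hit, since a hit would put $x_t$ in $\mathcal B$.

In a slot that is not a hit, $G_t$ is smooth on the interval above. By (4) and the mean value theorem, the update adds at least $\ln G_t'(u_t)-C\kappa\omega_t$ to $\ln\omega$. Each random shift adds $\ln\nu$, so the shifts subtract $(S/n_0)\ln(1/\nu)\le C\kappa^3S$ in total.

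The initial value of $\omega$ is $2\epsilon/(K+1)$, and $\omega\le1$ always. Combine this with (7)–(9). On $\mathcal E\cap\mathcal M$, outside events of total probability $\delta/2$,
$$0\ge\ln\frac{2\epsilon}{K+1}+S\left(\frac{\epsilon^2}{6\sigma^2}-C\kappa^3\right)-\frac{4C\kappa}{\delta}.$$
Since $S$ is large, this implies $S\big(\epsilon^2/(6\sigma^2)-C\kappa^3\big)<\ln K$. That is false when $S\ge(6\sigma^2+C'\epsilon)\epsilon^{-2}\ln K$ for a suitable $C'=C'(\alpha)$. For such $S$, we conclude that $P(\mathcal E\cap\mathcal M)\le\delta/2$.

The checks and the rounding of $n$ increase the budget by a factor $1+O(\epsilon)$. Running the algorithm with parameter $\epsilon-\epsilon^2$ absorbs the extra error $2\zeta$, and costs another such factor. ∎

## VI. Lower Bounds for All Approaches

In this section the BS may also use its variables $V_t$. We first show that Theorem 1 has the right order.

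**Theorem 3.** *Fix $\alpha$. There is $c>0$ such that, for all $K\ge3$, $\epsilon\le\min(\alpha,1-\alpha)/4$, $\delta\le1/8$ and integers $\tau\ge1$,*
$$T^*(K,\epsilon,\delta,\tau)\ge c\,\epsilon^{-2}\big(\ln K+\tau\ln(1/\delta)\big).$$

*Proof.* The first bound is the usual one [2], [3]. For $\theta\in\{2,\dots,K\}$, take independent slots with $\alpha_l=\alpha-2\epsilon$ for $1\le l<\theta$ and $\alpha_l=\alpha+2\epsilon$ for $\theta\le l\le K$. A correct output lies in $(\theta-1,\theta)$. Each slot carries at most $4\epsilon^2/\sigma^2$ nats about $\theta$. Fano's inequality gives
$$4T\epsilon^2/\sigma^2\ge\tfrac78\ln(K-1)-\ln2 .$$

Next, let $Z_t$ be constant on independent blocks of $\tau$ slots. It equals $2$ with probability $\alpha\pm2\epsilon$, and $K$ otherwise. The two signs have disjoint sets of correct outputs. The BS learns at most $b=\lceil T/\tau\rceil$ Bernoulli variables, each with divergence at most $64\epsilon^2/\sigma^2$ between the signs.

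The Bretagnolle–Huber inequality gives $64b\epsilon^2/\sigma^2\ge\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$. A single variable leaves an error probability of at least $1/4$. So $b\ge2$ and $T\ge\tau b/2$.

The two bounds together prove the theorem, the second one covering bounded $K$. ∎

### A. The factor of three is necessary

Put $m=2\epsilon(1+\epsilon)$ and $\mu=(\alpha-m/2)/(1-m)$. For $\theta\in\{2,\dots,K\}$, define a channel with independent blocks of $\tau$ slots as follows.

In each block, draw $p\sim\mathrm{Beta}(s\mu,s(1-\mu))$, where $s$ is a large constant. Given $p$, the slots are independent, and
$$Z_t=\begin{cases}\theta&\text{with probability }m,\\1&\text{with probability }(1-m)p,\\K+1&\text{with probability }(1-m)(1-p).\end{cases}$$
This channel has memory at most $\tau$. On the real offsets, its BLER jumps from $\alpha-m/2$ to $\alpha+m/2$ at $\theta$. A correct output therefore identifies $\theta$. Virtual offsets give no information, so we may assume that they are not used.

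**Lemma 4.** *For every $\chi>0$ there are $s$, $\tau$ and $\epsilon_0$, depending only on $\alpha$ and $\chi$, with the following property. For $\epsilon\le\epsilon_0$, every $K$, every prior on $\theta$ and every deterministic adaptive choice of offsets in a block,*
$$I(\theta;Y_1,\dots,Y_\tau)\le\tau\epsilon^2\left(\frac1{6\sigma^2}+5\chi\right).$$

*Proof.* Let $\phi(p)=1/(p(1-p))$. At $\mu=\alpha$, as $s\to\infty$, we have $p\to\alpha$ in probability and
$$E\phi(p)=\frac{s-1}{s\alpha-1}+\frac{s-1}{s(1-\alpha)-1}\to\sigma^{-2}.$$
By Scheffé's lemma and continuity in $\mu$, we can fix $s$ so that, for all $\mu$ near $\alpha$,
$$s\mu\ge2,\qquad s(1-\mu)\ge2,\qquad E(\phi(p)-\sigma^{-2})^+\le\chi. \tag{10}$$

*Step 1: The score.* Put $c_t(\theta)=\mathbf 1\{l_t\ge\theta\}$. This function of $\theta$ is determined by the earlier feedback. The law of the feedback is
$$P_\theta(y)=E_p\prod_{t\le\tau}\big[(1-m)p^{y_t}(1-p)^{1-y_t}+m\mathbf 1\{y_t=c_t(\theta)\}\big].$$
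Let $P_0$ be the same expression with $m=0$ and the same $\mu$, and write $E_0$ for its expectation. Define
$$A_t=s\mu+\sum_{i\le t}y_i,\qquad B_t=s(1-\mu)+\sum_{i\le t}(1-y_i),\qquad n_t=s+t,$$
$$f_t=\frac{\sum_{i\le t}y_ic_i}{A_t-1},\qquad g_t=\frac{\sum_{i\le t}(1-y_i)c_i}{B_t-1},\qquad M_t=(n_t-1)(f_t-g_t).$$
The functions $f_t$ and $g_t$ take values in $[0,1]$.

Under $P_0$, the posterior of $p$ after $t$ slots is $\mathrm{Beta}(A_t,B_t)$. The posterior means of $1/p$ and $1/(1-p)$ are $(n_t-1)/(A_t-1)$ and $(n_t-1)/(B_t-1)$. Expanding the product therefore gives
$$P_\theta(y)/P_0(y)=1+m\big(M_\tau(\theta)+r(y)\big)+O_{s,\tau}(m^2), \tag{11}$$
where $r(y)$ is bounded and does not depend on $\theta$. The error is uniform over $K$, $\theta$ and the strategy.

Let $\|f\|^2$ denote the variance of $f(\theta)$ under the prior. A second-order expansion of the mutual information gives
$$I(\theta;Y_1,\dots,Y_\tau)=\frac{m^2}{2}E_0\|M_\tau\|^2+O_{s,\tau}(m^3). \tag{12}$$

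*Step 2: The score is a martingale.* Under $P_0$, the next outcome is $1$ with probability $A_t/n_t$. After the outcomes $1$ and $0$ respectively, $M_{t+1}$ equals
$$n_t(f_t-g_t)+\frac{n_t}{A_t}(c_{t+1}-f_t)\qquad\text{and}\qquad n_t(f_t-g_t)-\frac{n_t}{B_t}(c_{t+1}-g_t).$$
The mean of these is $M_t$. Their difference is $\phi(A_t/n_t)(c_{t+1}-R_t)$, where $R_t=(B_tf_t+A_tg_t)/n_t$. The conditional mean of $\|M_{t+1}-M_t\|^2$ is thus $\phi(A_t/n_t)\|c_{t+1}-R_t\|^2$.

Now $A_t/n_t$ is a conditional mean of $p$, and $(\phi-\sigma^{-2})^+$ is convex. Also $\|c_{t+1}-R_t\|\le1$. Jensen's inequality and (10) give, for every $j\le\tau$,
$$E_0\|M_j\|^2\le\sigma^{-2}\sum_{t<j}E_0\|c_{t+1}-R_t\|^2+\chi j. \tag{13}$$
In particular $E_0\|M_t\|^2=O(t)$, and hence $E_0\|f_t-g_t\|=O(t^{-1/2})$.

Let $\bar c_t=t^{-1}\sum_{i\le t}c_i$. Both $R_t$ and $t\bar c_t/(n_t-2)$ are convex combinations of $f_t$ and $g_t$. So
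$$E_0\|R_t-\bar c_t\|\le O(t^{-1/2})+s/t .$$
Replacing $R_t$ by $\bar c_t$ in (13), for $t\ge1$, changes the sum by $O_s(\sqrt\tau)$. The usual recursion for a sample variance states that
$$\sum_{t=1}^{\tau-1}\frac{t}{t+1}\|c_{t+1}-\bar c_t\|^2=\sum_{t=1}^\tau\|c_t-\bar c_\tau\|^2 .$$
Dropping the factors $t/(t+1)$ costs at most $\ln\tau$. We obtain
$$E_0\|M_\tau\|^2\le\sigma^{-2}E_0\sum_{t\le\tau}\|c_t-\bar c_\tau\|^2+\chi\tau+O_s(\sqrt\tau). \tag{14}$$

*Step 3: Nested questions.* Represent $\theta$ as a nondecreasing function of a uniform variable $u$. Then $c_t=\mathbf 1\{q_t>u\}$ almost surely, where $q_t$ is the prior probability that $\theta\le l_t$.

The mean $\bar c_\tau$ minimizes the sum of squared distances to the $c_t$. Comparing it with the function $1-u$ gives, for every feedback sequence,
$$\sum_{t\le\tau}\|c_t-\bar c_\tau\|^2\le\sum_{t\le\tau}\|c_t-(1-u)\|^2=\sum_{t\le\tau}\operatorname{Var}_u\psi(q_t,u)=\frac\tau{12}. \tag{15}$$

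Choose $\tau$ so large that the last term of (14) is at most $\chi\tau$. Then (12) gives
$$I\le\frac{m^2\tau}{2}\left(\frac1{12\sigma^2}+2\chi\right)+O_{s,\tau}(m^3).$$
Since $m=2\epsilon(1+\epsilon)$, the lemma follows for small $\epsilon$. ∎

**Theorem 4.** *Fix $\alpha\in(0,1)$ and $0<\gamma<6\sigma^2$. There are $\tau_0$ and $\epsilon_0$ such that the following holds for each $\epsilon\le\epsilon_0$. For any algorithm using at most $(6\sigma^2-\gamma)\epsilon^{-2}\ln K$ slots, the worst-case success probability over channels of memory at most $\tau_0$ tends to zero as $K\to\infty$.*

*Proof.* Take $\chi$ such that $(6\sigma^2-\gamma)\big(1/(6\sigma^2)+5\chi\big)<1$. Use the channels of Lemma 4, with block length $\tau_0$, and call its bound $I^*$. Condition on the randomness of the BS, and pad the run to
$$b=\big\lceil(6\sigma^2-\gamma)\epsilon^{-2}\ln K/\tau_0\big\rceil$$
complete blocks.

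Given the earlier feedback, one block is a finite channel from $\theta$ to the feedback, of capacity at most $I^*$. Its capacity-achieving output law $Q$ satisfies $D(P_\theta\|Q)\le I^*$ for every $\theta$ [14, Theorem 4.5.1]. Since $Q$ is a mixture of the $P_\theta$, (11) gives $|\ln(P_\theta/Q)|\le1$ for small $\epsilon$.

Multiply these conditional laws $Q$ over the blocks to get one reference law for the whole run. By Azuma's inequality, under channel $\theta$ the log-likelihood ratio to this law exceeds $bI^*+b^{2/3}$ with probability at most $\exp(-b^{1/3}/2)$.

The success events for different $\theta$ are disjoint. So the success probability, averaged over $\theta$, is at most
$$\exp(-b^{1/3}/2)+\frac{\exp(bI^*+b^{2/3})}{K-1}.$$
This tends to zero by the choice of $\chi$. ∎

Theorems 2 and 4 together give, for every $\alpha,\delta\in(0,1)$,
$$\lim_{\epsilon\to0}\;\sup_{\tau\ge1}\;\limsup_{K\to\infty}\;\frac{\epsilon^2\,T^*(K,\epsilon,\delta,\tau)}{\ln K}=6\alpha(1-\alpha),$$
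and the same holds with $\liminf$. For independent feedback the corresponding limit is $2\alpha(1-\alpha)$ [3]. The algorithm in [3] returns a pair of neighbours, and finding their switching fraction adds a number of slots that does not grow with $K$.

Inequality (15) explains the ratio. With independent feedback, a question is worth its variance, which is $1/4$ at the median. Under an unknown fade, only the differences between the questions of a block carry information. For nested questions, these are worth at most $1/12$ per slot. The slack in (15) is Watson's statistic [15] for the uniformity of the ranks $q_t$. This is why the optimal algorithm spreads its queries over the whole belief.

## VII. Conclusions and Future Work

We have determined the sample complexity of the OLLA search without the assumption of independent feedback. Up to constants, it is the cost of a search with independent feedback plus the cost of measuring one offset on the actual channel. For large $K$ and small $\epsilon$, memory multiplies the search term by exactly three in the worst case, and Thompson sampling of the crossing point attains this limit.

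The factor of three is an asymptotic statement. Our constant $C_1$ grows as a high power of $1/\epsilon$, the constants of Algorithm 2 are not optimized, and we have not evaluated either algorithm at LTE table sizes. It remains open whether one algorithm attains the constant $6\alpha(1-\alpha)$ together with an additive term $O(\tau\epsilon^{-2}\ln(1/\delta))$. Delayed feedback, and users whose reports react to the offsets chosen by the BS, are also left for future work.
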